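# The Use of Separable Probability Bounds in Proving the Concavity of the Normal Distribution Function for Large Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Prékopa states that the $r$-variate standard normal distribution function, with any correlation matrix, is concave where all of its arguments are at least $\sqrt{r-1}$. This paper gives a short proof that needs neither polar coordinates nor an inequality of Brunn–Minkowski type. We split the sample space into $r$ events and keep only one of the $r$ stochastic inequalities on each. This reduces the theorem to the concavity of univariate functions, which follows from one linear substitution. For $r=2$ the same argument gives the smallest threshold valid for all correlations, which is about $0.543$.

## 1 Introduction

Consider the probabilistic constrained problem

$$\begin{gathered}\min c^Tx\\ \text{subject to}\\ P(Tx\ge \xi)\ge p\\ Ax=b,\quad x\ge 0,\end{gathered}\tag{1.1}$$

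where $\xi$ is an $r$-component normal vector with zero expectations, unit variances and correlation matrix $R$. We allow $R$ to be singular. The constraining function is $\Phi(Tx;R)$, where

$$\Phi(z;R)=P(\xi_1\le z_1,\ldots,\xi_r\le z_r).$$

The symbols $\Phi(t)$ and $\varphi(t)$ stand for the univariate standard normal distribution function and density.

The function $\Phi(z;R)$ is logconcave (Prékopa (1973)). Approximations of (1.1) by moment bounds involve sums of distribution functions, and for these concavity is the more useful property. Theorem 5.1 of Prékopa (1998) asserts that $\Phi(z;R)$ is concave in

$$Z_r=\{z\mid z_i\ge\sqrt{r-1},\ i=1,\ldots,r\}.\tag{1.2}$$

That report proves the case $r=2$. The general case is the subject of Prékopa (2001).

Our purpose is to prove this theorem, for all $r$ and $R$, by more elementary means. Section 2 describes the earlier arguments. Section 3 contains the complete proof and can be read by itself. Section 4 determines the best bivariate threshold. Section 5 gives a condensed proof of the report's other theorem, which concerns Hunter's bound.

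## 2 Earlier Proof Schemes

The bivariate proof of Prékopa (1998) treats the singular cases separately and reduces the concavity inequality to pairs of points that are ordered componentwise. It then passes to polar coordinates and compares the lengths in which a ray meets two planar regions.

The shortest earlier proof known to us for general $r$ uses the spherical-radial decomposition (see Deák (1980)). Let $R=LL^T$, let $U$ be the uniform distribution on the unit sphere, and let $K$ be the $\chi$ distribution function with $r$ degrees of freedom. For $z>0$,

$$\Phi(z;R)=\int K\Big(\min_{i:\,(Lw)_i>0}\frac{z_i}{(Lw)_i}\Big)\,dU(w),\tag{2.1}$$

where an empty minimum is $+\infty$. In $Z_r$ the minimum, when finite, is a concave function of $z$ and is at least $\sqrt{r-1}$. Beyond this value $K$ is increasing and concave, so the integrand is concave. General forms of this method are given by van Ackooij and Malick (2019) and by Laguel, van Ackooij, Malick and Ramalho (2021). We have not had access to the text of Prékopa (2001), and we take (2.1) as our standard of comparison.

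A third route starts from the inequality of Ehrhard (1983). It implies that $\Phi^{-1}(\Phi(z;R))$ is concave (see also Fogarty (2026), Lemma 3.1). Hence $\Phi(z;R)$ is concave in the set where its value is at least $1/2$, and this set contains $Z_r$. The conclusion is stronger, but the difficulty lies in the quoted inequality.

The proof below shares one fact with the first two schemes: $t^{r-1}e^{-t^2/2}$ decreases for $t\ge\sqrt{r-1}$. It replaces the integral of multivariate functions in (2.1) by a sum of $r$ univariate functions. It therefore needs no measure on the sphere, no independence of length and direction, no $\chi$ distribution, and no study of the point where a ray leaves a polyhedron. The gain over (2.1) is in the tools required. We claim no gain in length, since that argument can also be written in a few lines.

Splitting according to the largest component of a normal vector is a familiar device. Chernozhukov, Chetverikov and Kato (2015), for instance, use it to obtain the density of the maximum. Here we let the splitting depend on a given point, so that it yields an upper bound that is exact at that point.

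## 3 The Use of a Separable Bound in the Proof of Concavity

**Theorem 3.1** *For every $r\ge1$ and every $r\times r$ correlation matrix $R$, the function $\Phi(z;R)$ is concave in $Z_r$.*

**Proof:** For $r=1$ the assertion holds because $\varphi$ decreases on $[0,\infty)$. Let $r\ge2$ and fix $a\in Z_r$. Let $C_i$ be the set of those $x\in\mathbb R^r$ for which $i$ is the first index $j$ maximizing $x_j/a_j$. The cones $C_1,\ldots,C_r$ partition $\mathbb R^r$. With $G_i(t)=P(\xi\in C_i,\ \xi_i\le t)$ we have

$$\Phi(z;R)\le\sum_{i=1}^r G_i(z_i)\quad\text{for all } z,\text{ with equality for } z=a.\tag{3.1}$$

Indeed, $\xi\le z$ implies $\xi_i\le z_i$, and if $\xi\in C_i$, then $\xi_i\le a_i$ implies $\xi\le a$.

Next fix $i$. A Cholesky factorization that takes the $i$th component first represents $\xi$ as $L(\xi_i,\eta)$, where $L$ is a linear map, possibly singular, and $\xi_i,\eta_1,\ldots,\eta_{r-1}$ are independent $N(0,1)$ variables. Put $S=\{y\in\mathbb R^{r-1}\mid L(1,y)\in C_i\}$. Since $C_i$ is a cone, for $t>0$ the condition $L(t,\eta)\in C_i$ means $\eta\in tS$. Thus $G_i$ has on $(0,\infty)$ the density

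$$g_i(t)=\varphi(t)\,P(\eta\in tS)=(2\pi)^{-r/2}\;t^{r-1}e^{-t^2/2}\int_S e^{-t^2|y|^2/2}\,dy,\tag{3.2}$$

where we substituted $\eta=ty$. Both $t^{r-1}e^{-t^2/2}$ and the integral are nonnegative and nonincreasing for $t\ge\sqrt{r-1}$. Hence $G_i$ is concave there.

Finally, if $a=\lambda z+(1-\lambda)z'$, where $z,z'\in Z_r$ and $0<\lambda<1$, then (3.1) gives

$$\lambda\Phi(z;R)+(1-\lambda)\Phi(z';R)\le\sum_{i=1}^r\big[\lambda G_i(z_i)+(1-\lambda)G_i(z_i')\big]\le\sum_{i=1}^rG_i(a_i)=\Phi(a;R).\tag{3.3}$$

As $a\in Z_r$ was arbitrary, the theorem follows. $\square$

Prékopa (1998) also notes strict concavity in the bivariate case. We obtain it for every $r\ge2$ and every nonsingular $R$. The event $\{\xi_i>0,\ \xi_j<0\text{ for all } j\ne i\}$ then has positive probability, and it implies $\xi\in C_i$. So $S$ has positive measure and each $g_i$ is strictly decreasing for $t\ge\sqrt{r-1}$. The second inequality in (3.3) is therefore strict when $z\ne z'$. The same reasoning applies to $r=2$ with correlation $-1$. With correlation $1$ the function is $\Phi(\min(z_1,z_2))$, which is not strictly concave.

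## 4 The Best Threshold in the Bivariate Case

For $r=2$ the argument based on (2.1) stops at the threshold $1$, because $K$ is strictly convex on $[0,1]$. The bound (3.1) reaches the exact threshold. Let $\rho$ denote the correlation and define

$$\kappa=\max_{s\in\mathbb R}\frac{s\,\varphi(s)}{\Phi(s)}.\tag{4.1}$$

The quotient is continuous, is positive exactly for $s>0$, and tends to $0$ as $s\to\infty$. Hence the maximum is attained at some $s_0>0$. Numerically, $s_0\approx0.84$, $\kappa\approx0.2945$ and $\sqrt\kappa\approx0.543$.

**Theorem 4.1** *The function $\Phi(z_1,z_2;\rho)$ is concave in $\{z\mid z_1\ge\tau,\ z_2\ge\tau\}$ for every $\rho\in[-1,1]$ if and only if $\tau\ge\sqrt\kappa$.*

**Proof:** Relations (3.1) and (3.2) hold for every $a$ with positive components. By (3.3), sufficiency follows once we show that $g_1$ and $g_2$ are nonincreasing for $t\ge\sqrt\kappa$.

If $|\rho|=1$, then $L(t,y)$ does not depend on $y$, so each $g_i$ is either $0$ or $\varphi$. If $|\rho|<1$, we write $\xi_2=\rho\xi_1+\sqrt{1-\rho^2}\,\eta$ and find

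$$g_1(t)=\varphi(t)\Phi(\beta t),\qquad \beta=\frac{a_2/a_1-\rho}{\sqrt{1-\rho^2}}.$$

Consequently, for $t>0$,

$$\frac{t\,g_1'(t)}{g_1(t)}=\frac{\beta t\,\varphi(\beta t)}{\Phi(\beta t)}-t^2\le\kappa-t^2.\tag{4.2}$$

The same holds for $g_2$, with $a_1$ and $a_2$ interchanged. This proves sufficiency.

For necessity let $|\rho|<1$. All points $a=(t,t)$, $t>0$, determine the same two cones, so (3.1) is an equality at all of these points. We recover the classical formula (cf. Roberts (1966))

$$\frac{d}{dt}\Phi(t,t;\rho)=2\varphi(t)\Phi(\beta t),\qquad\beta=\sqrt{\frac{1-\rho}{1+\rho}}.$$

Here $\beta$ takes every positive value as $\rho$ varies. If $\tau<\sqrt\kappa$, choose $t_0$ with $\max(\tau,0)<t_0<\sqrt\kappa$, and then choose $\rho$ so that $\beta t_0=s_0$. At $t_0$ the left hand side of (4.2) equals $\kappa-t_0^2>0$. Thus $\Phi(t,t;\rho)$ has a positive second derivative at $t_0$, and concavity fails. $\square$

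## 5 Dual Feasibility of Hunter's Bound

For completeness we also treat Theorem 4.1 of Prékopa (1998). The basis, the dual vector and the triangularity idea are his. We only shorten the verification, using the standard count of the components of a forest.

Let $A_1,\ldots,A_r$ be events, $N=\{1,\ldots,r\}$ and $p_I=P(\bigcap_{i\in I}A_i)$. The second order Boolean problem is

$$\begin{gathered}\max\sum_{\emptyset\ne J\subseteq N}v_J\\ \text{subject to}\\ \sum_{J\supseteq I}v_J=p_I,\quad I\subseteq N,\ 1\le|I|\le2\\ v_J\ge0,\quad\emptyset\ne J\subseteq N.\end{gathered}\tag{5.1}$$

Let $\mathcal T$ be the edge set of a spanning tree on $N$. For $1\le|I|\le2$, let $\pi(I)$ be the vertex set of the path in this tree whose set of endpoints is $I$. In particular, $\pi(\{i\})=\{i\}$.

**Theorem 5.1** *The columns labelled by the sets $\pi(I)$ form a dual feasible basis of (5.1). Its objective function value is the bound of Hunter (1976),*

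$$\sum_{i=1}^rP(A_i)-\sum_{\{i,j\}\in\mathcal T}P(A_i\cap A_j).\tag{5.2}$$

**Proof:** Let $B$ be the matrix of these columns. Its entry in row $I$ and column $\pi(I')$ is $1$ exactly when $I\subseteq\pi(I')$, that is, when $\pi(I)\subseteq\pi(I')$. Since $\pi$ is one-to-one, ordering the labels by $|\pi(I)|$ makes $B$ triangular with unit diagonal. Thus $B$ is a basis.

Put $y_I=1$ if $|I|=1$, $y_I=-1$ if $I\in\mathcal T$, and $y_I=0$ otherwise. The scalar product of $y$ and column $J$ is $|J|$ minus the number of tree edges within $J$. This is the number of components of the forest induced on $J$. It is always at least $1$, and it equals $1$ for $J=\pi(I)$. Hence $y$ is the dual vector of $B$ and is feasible. The objective function value $\mathbf 1^TB^{-1}p=y^Tp$ equals (5.2). $\square$
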